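\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\sX}{\mathbb{X}}
\newcommand{\sM}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\DeclareMathOperator{\sign}{sign}

\title{Learning the Set of Local Maxima of a High-Order Random Landscape from the Outputs of an Unknown Optimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a value function, and with it an exponentially large set of local maxima, can be learned from unlabeled points that were obtained by optimizing it. The value function $v$ is a Gaussian $p$-spin landscape on $\{\pm1\}^n$, of fixed order $p\ge 15$. Each sample is an approximate local maximum, returned by an independent run of an unknown optimizer. The optimizer respects the symmetries of the cube and makes $T$ evaluations with Gaussian noise of size $\sigma\le 1$, where $T/\sigma^2\le n^{p/2-7}$. Its search strategy is arbitrary. We prove that a Hebbian network that stores $n^{p+4}$ samples recovers $v$ uniformly, up to scale, and recovers the set of local maxima of $v$ with precision and recall both tending to one. This covers noisy steepest ascent for $p\ge24$. The same conclusion holds for uniformly drawn local maxima when $p\ge18$. Under a slightly smaller budget, a constraint given by the sign of a second random landscape, of slightly higher order, is learned as well. The exponent of the sample size is optimal for recovering $v$ up to an additive constant. For even $p$, the underlying approximation theorem fails at budget $n^{p/2}$.
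\end{abstract}

\section{Introduction}

\begin{quote}
The problem of evolution as I see it is that of a mechanism by which the species may continually find its way from lower to higher peaks in such a field. \citep{wright}
\end{quote}

A collection of surviving gene variants records where many searches ended. It does not record the variants that were tried on the way, their fitness, or the mechanism of the search. The same is true of a catalog of engineered designs, and of the states in which a magnet freezes when it is cooled repeatedly. In each case, we would like to know what was being optimized, and which other optima exist that we have not seen.

\citet{wolf} posed this as a problem in unsupervised learning. The input is a set of points that satisfy an unknown constraint $c$ and locally maximize an unknown value function $v$. The learner should produce a classifier for the constraint and a comparator $h$ for the values. Their experiments suggest that the comparator picks up a meaningful notion of value, although no value is ever observed. Their generalization bound, however, only concerns the probability of rejecting a fresh positive point. It does not limit the number of false maxima, and it does not relate the learned value to the true one.

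There are two obstacles to such guarantees. First, the target set is an exponentially small part of the space, so even a tiny rate of false positives can swamp it. Second, the distribution of the data depends on the search. Hill climbing, annealing and recombination need not end at the same maxima, and no usable formula is available for the laws of their outputs.

We overcome both obstacles for random landscapes with interactions of high fixed order $p$. The learner simply computes the $p$-th order correlations of the data. We show that these are proportional to the couplings of $v$, up to a small error, for \emph{every} symmetric optimizer whose budget of noisy evaluations is somewhat below the square root of the number of couplings. To this accuracy, the search affects the result through a single number, the mean value of its outputs. The error is small at every point of the cube, which allows us to recover almost all of the local maxima while adding almost no false ones. This includes maxima that the optimizer is unlikely ever to reach.

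Another way to read the result is as a link between value and density, which \citet{wolf} offered as an interpretation of their setting. Expand the density of the data in the couplings. Symmetry forces the linear term to be a multiple of $v$. A product of several couplings affects the $p$-th order correlations only if the couplings share many indices, and we prove that an optimizer with a limited budget can barely sense such products. The value function is therefore, up to scale and a small error, one Fourier band of the density.

\section{Related Work}

Learning from positive points alone requires assumptions that rule out overly large hypotheses. For example, \citet{de} learn halfspaces and DNF formulas from uniformly random satisfying assignments. Our samples need not be uniform on the target set. The literature that is closer to our model falls into three groups.

The first group infers the couplings of a spin system. The idea of doing so from local optima goes back to \citet{kuva}, who studied pairwise spin glasses through simulations and analytical approximations. Rigorous results use Gibbs samples \citep{klivans}, including samples of $p$-spin models at low temperature \citep{chandra}, or trajectories of Glauber dynamics \citep{bresler}. \citet{jaya} allow any distribution that approximately satisfies detailed balance for a suitable reversible chain. These methods apply at low orders, and several of them allow non-random couplings. They rely on the conditional law of a spin being close to its Gibbs form. Our optimizers need not be reversible or local, and need not have a temperature.

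The second group relates correlations to an unknown linear signal. In population genetics, correlations between loci are approximately proportional to epistasis when selection is weak and recombination is frequent \citep{neher,zeng}. In statistics, regression on Gaussian inputs finds the right direction under an unknown link function \citep{brillinger}. Our Thm.~\ref{thm:value} is in this spirit, with an entire adaptive search in place of the link function.

The third group concerns associative memories. Our network is a dense associative memory \citep{krotov}, and the learning rule is not new. Hebbian networks are known to create attractors at unseen examples for data built from random features \citep{kalaj} and for parity-check codes \citep{lucas}. In those models, the distribution of the data is given explicitly. We are not aware of an earlier guarantee for recovering the set of local maxima from the outputs of an unspecified optimizer.

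The landscape is that of \citet{derrida}, and the symmetry assumption follows the unbiased black-box algorithms of \citet{lehre}. The proofs use hypercontractivity, the likelihood-ratio formula for gradients \citep{williams}, and the positivity of Hermite weights in the comparison of two correlated landscapes, an idea from the study of disorder chaos \citep{chatterjee}.

\section{Method}

\subsection{The Value Function and the Constraint}

Let $\sX=\{\pm1\}^n$. We write $xx'$ for the coordinatewise product, $\ones$ for the all-ones point, and $x^i$ for $x$ with coordinate $i$ flipped. Let $\chi_S(x)=\prod_{i\in S}x(i)$ and $P_k=\binom nk$.

Fix integers $2\le p\le p'$, and let $\cI$ be the family of subsets of $[n]$ of size $p$ or $p'$. The couplings $J=(J_S)_{S\in\cI}$ are independent standard Gaussians. For $k\in\{p,p'\}$, define
\begin{equation}
v_k(x):=P_k^{-1/2}\sum_{|S|=k}J_S\chi_S(x)=\langle J,\phi_k(x)\rangle ,
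\end{equation}
where $\phi_k(x)\in\mathbb R^{\cI}$ is the corresponding unit vector. The value function is $v:=v_p$. If $p'>p$, the constraint is $c:=\sign v_{p'}$. The case $p'=p$ stands for having no constraint, and then $c\equiv1$. The target set is
\[
\sM:=\{x\in\sX \mid c(x)=1 \text{ and } v(x)>v(x^i)\text{ for all } i\in[n]\}.
\]

\subsection{Positive Point Generation}

An \emph{optimizer} is a randomized procedure with the following properties.
\begin{enumerate}
\item It accesses $J$ only through $T\ge1$ adaptive queries $(k_t,u_t)\in\{p,p'\}\times\sX$. The answers are $y_t=v_{k_t}(u_t)+\sigma\xi_t$, where $0<\sigma\le1$ and the $\xi_t$ are fresh standard Gaussians.
\item It returns a point $X\in\sX$ or gives up. It returns with probability at least $1/4$, over $J$ and the run.
\item It is symmetric: each run draws a uniformly random automorphism of the cube (a permutation and sign flips), and applies it to all of its query points and to its output.
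\end{enumerate}
Its \emph{cost} is $B:=T/\sigma^2$, and its \emph{gains} are $b_k:=\E[v_k(X)\mid\text{the run returns}]$. There is no limit on its computation. The third property changes nothing for a procedure that already treats coordinates and signs alike, such as simulated annealing from a random start, or a genetic algorithm with a random initial population, random mutations and uniform crossover. The samples $x_1,\dots,x_m$ are the outputs of independent returning runs on the same $J$.

For $p\ge15$, we also consider the \emph{uniform source}, which draws the samples independently and uniformly from $\sM$ (Lem.~\ref{lem:uniform} implies that $\sM\ne\emptyset$ with probability $1-o(1)$). Its gains are $b_k:=\E[v_k(\ones)\mid\ones\in\sM]$. It is not defined by queries, and we assign it the cost $B:=n^2$. A \emph{source} is an optimizer or the uniform source.

\subsection{Training Procedure}

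Alg.~\ref{alg} makes one pass over the data. It knows the orders $p$ and $p'$, and nothing about the source.

\begin{algorithm}[h]
\caption{Hebbian learning of the constraint, the comparator and the set}
\label{alg}
\begin{algorithmic}[1]
\Require samples $x_1,\dots,x_m$; orders $p,p'$.
\State For $k\in\{p,p'\}$, let $\hat v_k(x):=\frac1m\sum_{l=1}^m\sum_{|S|=k}\chi_S(x_l)\chi_S(x)$.
\State Let $\hat c:=\sign\hat v_{p'}$ if $p'>p$, and $\hat c\equiv1$ otherwise.
\State Let $h(x,x'):=\sign(\hat v_p(x)-\hat v_p(x'))$.
\State \Return $\hat c$, $h$ and $\hat\sM:=\{x\mid\hat c(x)=1\text{ and }\hat v_p(x)>\hat v_p(x^i)\text{ for all }i\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Architecture}

Let $K_k(z):=P_k^{-1}\sum_{|S|=k}\chi_S(z)$. This is a Krawtchouk polynomial of degree $k$ in the sum of the coordinates of $z$. Hence $\hat v_k(x)=\frac{P_k}{m}\sum_lK_k(x_lx)$ is a network with one hidden layer and a polynomial activation, whose weight vectors are the samples. Membership in $\hat\sM$ is decided with $O(mn^2)$ arithmetic operations.

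\section{Analysis}

Throughout, $n\to\infty$ with $p,p'$ fixed, and the source may depend on $n$ in any way. Probabilities are over $J$ and the samples, and $O_{\Prb}$ denotes a bound in probability. The proofs are in the appendices.

\subsection{The Samples Reveal the Value Function}

The main theorem does not assume that the samples are local maxima.

\begin{theorem}\label{thm:value}
Fix $k\in\{p,p'\}$ and $\Delta>4$. For every source with $B\le n^{p-k/2-\Delta}$ and every $m\ge n^{k+\Delta-3}$,
\[
\max_{x\in\sX}\big|\hat v_k(x)-b_k\,v_k(x)\big|=O_{\Prb}\big(n^{2-\Delta/2}\big).
\]
\end{theorem}

For the value function, the condition reads $B\le n^{p/2-\Delta}$. Since the value and the constraint have different orders, they are recovered separately, however the optimizer trades one for the other.

\subsection{A Two-Sided Generalization Bound}

We measure the error relative to the size of $\sM$, so that it controls both missed and false maxima.

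\begin{theorem}\label{thm:set}
Let $p\ge15$ and fix $\kappa>0$. Consider a source with $B\le n^{p-p'/2-7}$ and $b_p\ge\kappa\sqrt n$. If $p'>p$, assume also that $b_{p'}\ge\kappa$. If $m\ge n^{p'+4}$, then with probability $1-o(1)$:
\begin{enumerate}
\item $h(x,x')=\sign(v(x)-v(x'))$ for all $x,x'\in\sX$ with $|v(x)-v(x')|\ge n^{-3/2}$.
\item $|\sM|\ge e^{n/2}$ and $|\hat\sM\,\triangle\,\sM|\le n^{-1/5}|\sM|$.
\end{enumerate}
\end{theorem}

The condition on $b_p$ follows from local optimality. Call $x$ an \emph{approximate local maximum} if $v(x)\ge v(x^i)-1/n$ for all $i$. For comparison, a typical flip changes $v$ by an amount of order $n^{-1/2}$.

\begin{proposition}\label{prop:sources}
There is $\kappa=\kappa(p)>0$ such that, for large $n$:
\begin{enumerate}
\item If the output of an optimizer, given that it returns, is an approximate local maximum with probability $1-o(1)$, then $b_p\ge\kappa\sqrt n$.
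\item The uniform source satisfies the assumptions of Thm.~\ref{thm:set} when $p-p'/2\ge9$.
\item Noisy steepest ascent with a final check of the constraint, as specified in Appendix~\ref{app:set}, satisfies them when $p-p'/2\ge12$.
\end{enumerate}
\end{proposition}

The guarantee for optimizers survives heavy corruption of the data. Flipping each output bit independently with a fixed probability $\epsilon<1/2$ gives another optimizer of the same cost, with gains $(1-2\epsilon)^kb_k$. Thm.~\ref{thm:set} therefore still applies.

\subsection{The Exponents Are Nearly Tight}

\begin{theorem}\label{thm:limits}
Assume that there is no constraint.
\begin{enumerate}
\item For even $p$, there are $\kappa>0$ and an optimizer with $B\le n^{p/2}$ and $b_p=0$ such that, for large $n$ and all $m\ge n^{p+1}$, we have $\max_x|\hat v_p(x)|\ge\kappa$ with probability at least $\kappa$.
\item For every source, an estimator $\tilde v$ based on $m$ samples, with $\E\,2^{-n}\sum_x(\tilde v(x)-v(x))^2\le1/2$, needs $m\ge P_p/(2n)$.
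\end{enumerate}
\end{theorem}

Thus, for even $p$, the approximation $\hat v_p\approx b_pv$ holds for all optimizers of cost $n^{p/2-4-\epsilon}$, and fails for one of cost $n^{p/2}$. The exponent of the sample size is within an additive constant of the best possible for estimating $v$.

\section{Discussion}

In an associative memory, maxima that were never stored are usually regarded as errors. In the setting of Thm.~\ref{thm:set}, the network stores polynomially many points and has exponentially many other maxima, almost all of which are correct. The learner achieves this without a model of the process that produced the data.

The result has clear limits. It concerns Gaussian landscapes of a single high order on the cube, so the sample size, while polynomial, is not practical. It does not cover pairwise models or landscapes with additional low-order terms. The proof for optimizers uses the evaluation noise in an essential way. Finally, the first part of Thm.~\ref{thm:limits} is about the Hebbian rule only. We do not know whether another learner can handle optimizers with costs between $n^{p/2}$ and $n^p$.

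\appendix

\section{Proof of Thm.~\ref{thm:value}}

We write $A\lesssim A'$ if $A\le CA'$ for large $n$, where $C$ depends on the fixed parameters but not on the source, and $A\asymp A'$ if this holds in both directions. The Euclidean norm is $|\cdot|$, the $L^\nu$ norm of a random variable is $\|\cdot\|_\nu$, and $\ind$ is an indicator. For $g\in L^2(J)$, let $g_q$ be its Hermite component of order $q$. We use three standard facts \citep{janson,odonnell}.
\begin{itemize}
\item[(F1)] A polynomial $Y$ of degree at most $q$, in independent standard Gaussians or in uniform signs, satisfies $\|Y\|_\nu\le(\nu-1)^{q/2}\|Y\|_2$ for $\nu\ge2$. Taking $\nu=n$, any family of at most $8^n$ such polynomials satisfies $\|\max_i|Y_i|\|_2\le8n^{q/2}\max_i\|Y_i\|_2$.
\item[(F2)] For $0\le\lambda\le1$, $\sum_q\lambda^q\|g_q\|_2^2\le\|g\|_{1+\lambda}^2$.
\item[(F3)] If $g$ and $g'$ are functions of two linear images of $J$ whose largest canonical correlation is $r$, then $|\E g_qg'_q|\le r^q\|g_q\|_2\|g'_q\|_2$.
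\end{itemize}

\subsection{The Density of the Samples}

For $z\in\sX$, let $z\cdot J:=(\chi_S(z)J_S)_S$. It has the law of $J$, and its landscapes are $x\mapsto v_k(zx)$. For an optimizer that returns with probability $\pi\ge1/4$, let $f(J):=2^n\Prb(X=\ones\mid J)/\pi$. For the uniform source, let $\omega:=\Prb(\ones\in\sM)$ and $f(J):=\ind[\ones\in\sM]/\omega$.

By symmetry, in both cases $f$ is invariant under permutations of $[n]$, $\E f=1$, and $b_k=\E[fv_k(\ones)]$. Given $J$, the law of a sample is proportional to
\[
\mu(x):=f(x\cdot J).
\]
For an optimizer, $\Prb(X=x\mid J)=\pi2^{-n}\mu(x)$. Summing over $x$, every $Y\in L^1(J)$ satisfies
\begin{equation}\label{eq:palm}
\E[fY]=\E[Y(X\cdot J)\mid\text{the run returns}].
\end{equation}
We have $f\le2^{n+2}$ (see Lem.~\ref{lem:uniform} for the uniform source). Splitting at $|v_k(\ones)|=2\sqrt n$ gives
\begin{equation}\label{eq:gain}
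b_k^2\le\E[fv_k(\ones)^2]\lesssim n .
\end{equation}

Expand $f=\sum_\alpha\hat f_\alpha H_\alpha$ in the orthonormal Hermite basis. We view $\alpha\in\mathbb N^{\cI}$ as a multiset of $|\alpha|$ sets, and let $\partial\alpha\subseteq[n]$ consist of the elements that are covered an odd number of times. Then $H_\alpha(x\cdot J)=\chi_{\partial\alpha}(x)H_\alpha(J)$. The part of $\mu$ of Fourier degree $j$ in $x$ is therefore $\mu_j=\sum_q\mu_{q,j}$, where
\[
\mu_{q,j}(x):=\sum_{|\alpha|=q,\ |\partial\alpha|=j}\hat f_\alpha H_\alpha(J)\chi_{\partial\alpha}(x),
\qquad
w_{q,j}:=\sum_{|\alpha|=q,\ |\partial\alpha|=j}\hat f_\alpha^2=\E\,\mu_{q,j}(x)^2 .
\]
By permutation invariance, $\E[fJ_S]=b_kP_k^{-1/2}$ for $|S|=k$. Hence,
\begin{equation}\label{eq:linear}
\mu_{1,k}=b_kv_k,\qquad \E[\hat v_k(x)\mid J]=\mu_k(x)/\mu_0 .
\end{equation}
For fixed $j$ and $1\le q_0\le Q$, we also have
\begin{equation}\label{eq:sup}
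\E\max_x\Big|\sum_{q\ge q_0}\mu_{q,j}(x)\Big|^2\lesssim\sum_{q=q_0}^Qn^qw_{q,j}+n^j\sum_{q>Q}w_{q,j}.
\end{equation}
Indeed, (F1) handles each $q\le Q$. The remainder is a combination of $P_j$ characters, so its squared maximum is at most $P_j$ times its mean square over $x$. It remains to bound the weights $w_{q,j}$.

\subsection{Low Orders for an Optimizer}

The \emph{transcript} $\tau$ of a run consists of its internal randomness, including the automorphism, and its answers. Write $\phi^t:=\phi_{k_t}(u_t)$. For a polynomial map $V:\mathbb R^{\cI}\to\mathbb R^{\cI}$, define
\[
\delta V:=\langle J,V(J)\rangle-\operatorname{div}V(J),\qquad
N(V):=\sigma^{-1}\sum_{t=1}^T\xi_t\langle\phi^t,V(J)\rangle .
\]

\begin{lemma}\label{lem:score}
We have $\E[\delta V\mid\tau]=\E[N(V)\mid\tau]$. Given $J$, the variable $N(V)$ is centered and sub-Gaussian, with variance proxy $B\max_{l,x}\langle\phi_l(x),V(J)\rangle^2$.
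\end{lemma}

\begin{proof}
Given the internal randomness, the joint density of $(J,y)$ is proportional to
\begin{equation}\label{eq:density}
\exp\Big(-\frac{|J|^2}2-\frac1{2\sigma^2}\sum_t(y_t-\langle\phi^t,J\rangle)^2\Big),
\end{equation}
where $\phi^t$ depends only on $y_1,\dots,y_{t-1}$. For fixed $y$, the gradient of the exponent in $J$ is $-J+\sigma^{-1}\sum_t\xi_t\phi^t$. Integration by parts in $J$ gives the first claim. Given $J$, the sum $N(V)$ is a martingale with Gaussian increments, whose conditional variances add up to at most the stated proxy. This gives the second claim.
\end{proof}

\begin{lemma}\label{lem:low}
For every optimizer and fixed $q\ge2$ and $k$, we have $w_{q,k}\lesssim B\,n^{q+k/q-p}$.
\end{lemma}

\begin{proof}
The indices $\alpha$ with $|\alpha|=q$ and $|\partial\alpha|=k$ form a bounded number of orbits $O$ under permutations of $[n]$. Let $Y_O:=|O|^{-1/2}\sum_{\alpha\in O}H_\alpha$. Since $\hat f_\alpha$ is constant on each orbit, $w_{q,k}=\sum_O(\E[fY_O])^2$. Fix an orbit $O$.

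Call an element \emph{private} for $\alpha$ if it is covered exactly once. Private elements belong to $\partial\alpha$, so some member $S(\alpha)$ of $\alpha$ has at most $k/q$ of them. Let $\alpha^-$ be $\alpha$ with one copy of $S(\alpha)$ removed. Given $\alpha^-$, there are at most $D\lesssim n^{k/q}$ possibilities for $\alpha\in O$, because all but at most $k/q$ elements of $S(\alpha)$ lie in the bounded set covered by $\alpha^-$.

Let $e_S$ be the standard basis of $\mathbb R^{\cI}$. For $z\in\sX$, define
\[
V^z:=|O|^{-1/2}\sum_{\alpha\in O}\chi_{\partial\alpha}(z)\,\alpha_{S(\alpha)}^{-1/2}\,H_{\alpha^-}\,e_{S(\alpha)} .
\]
The Hermite recurrence states that $\delta(H_{\alpha^-}e_{S(\alpha)})=\alpha_{S(\alpha)}^{1/2}H_\alpha$. Hence $\delta V^z=Y_O(z\cdot J)$.

The polynomial $\langle\phi_l(x),V^z\rangle$ has degree at most $q-1$. It is a sum of $|O|$ terms $H_{\alpha^-}$ with coefficients of size at most $(|O|P_l)^{-1/2}$, and each Hermite polynomial occurs at most $D$ times. Its squared $L^2$ norm is therefore at most $D/P_l\lesssim n^{k/q-p}$. By (F1), the maximum $A$ of its absolute value over all $l,x,z$ satisfies $\E A^2\lesssim n^{q-1+k/q-p}$.

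The event $\{X=z\}$ is determined by $\tau$. By Eq.~\ref{eq:palm} and Lem.~\ref{lem:score},
\[
|\E[fY_O]|=\frac1\pi\Big|\sum_z\E\big[\ind[X=z]\,N(V^z)\big]\Big|\le4\,\E\max_z|N(V^z)|\lesssim\sqrt{nB}\;\E A .
\]
The last step is the sub-Gaussian maximal inequality for $2^n$ variables, applied given $J$. Squaring proves the lemma.
\end{proof}

\subsection{High Orders for an Optimizer}

Lem.~\ref{lem:low} deteriorates as $q$ grows. For large $q$, we compare two runs on correlated landscapes.

\begin{lemma}\label{lem:tail}
Fix $\Delta>4$ and integers $j,Q\ge0$, and let $\rho:=n^{1/2-\Delta}$. For every optimizer with $B\le n^{p/2-\Delta}$,
\begin{equation}\label{eq:tail}
\sum_{q>Q}w_{q,j}\lesssim n^{j/2}\rho^{Q+1}.
\end{equation}
\end{lemma}

\begin{proof}
For $\lambda\in[0,1]$, let $\Prb_\lambda$ be the following law. The pairs $(J_S,J'_S)$ are independent pairs of standard Gaussians with correlation $\lambda$. One run is made on $J$ and another on $J'$, with independent internal randomness and noise. Primes refer to the second run. Let $K:=K_j(XX')$ if both runs return, and $K:=0$ otherwise. Since $\E_\lambda H_\alpha(J)H_{\alpha'}(J')=\lambda^{|\alpha|}\ind[\alpha=\alpha']$,
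\begin{equation}\label{eq:R}
R(\lambda):=\E_\lambda K=\frac{\pi^2}{P_j}\sum_q\lambda^qw_{q,j}.
\end{equation}
We will show that $R$ is close to a polynomial of degree $Q$.

\emph{Step 1: the likelihood ratio.} Let $\Phi$ be the matrix with rows $\phi^t$, and put
\[
A:=\Phi\Phi^\top+\sigma^2I,\quad
G:=A^{-1/2}\Phi\Phi'^\top A'^{-1/2},\quad
\Gamma:=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},\quad
\eta:=\begin{pmatrix}A^{-1/2}y\\A'^{-1/2}y'\end{pmatrix}.
\]
For fixed transcripts, $\Phi$ and $\Phi'$ are fixed. Integrating out $(J,J')$ therefore gives the same expression as for non-adaptive queries: the centered Gaussian density with diagonal covariance blocks $A,A'$ and off-diagonal block $\lambda\Phi\Phi'^\top$, evaluated at $(y,y')$. The likelihood ratio $L(\lambda)$ of the two transcripts under $\Prb_\lambda$ and $\Prb_0$ thus satisfies
\begin{equation}\label{eq:L}
2\log L(\lambda)=-\log\det(I+\lambda\Gamma)+\lambda\,\eta^\top\Gamma\eta-\lambda^2(\Gamma\eta)^\top(I+\lambda\Gamma)^{-1}\Gamma\eta .
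\end{equation}
Let $\cG$ be the event that $\|\Gamma\|_F$, $|\Gamma\eta|$ and $|\eta^\top\Gamma\eta|$ are all at most $\rho$. Since $\operatorname{tr}\Gamma=0$, Eq.~\ref{eq:L} shows that on $\cG$, the function $L$ extends analytically to the complex disc $|\lambda|\le1/(2\rho)$, and $|\log L|\le1$ there.

\emph{Step 2: $\cG$ is likely under $\Prb_0$.} Let $a:=\Phi^\top A^{-1}y$. By Eq.~\ref{eq:density}, $a=\E[J\mid\tau]$. Lem.~\ref{lem:score} with $V=e_S$ gives $\|a_S\|_\nu\lesssim(B/P_{|S|})^{1/2}$ for each fixed $\nu\ge2$. Also, $|\phi^t_S|\le P_{|S|}^{-1/2}$.

Let $g$ be either $a/\sqrt B$ or a row of $\Phi$, and choose $g'$ likewise in the second run. Under $\Prb_0$ they are independent. Replacing $J'$ by $z\cdot J'$ and multiplying the queries of the second run by $z$ preserves its law and its answers, and turns $g'$ into $z\cdot g'$. We take $z$ uniform, and apply (F1) in $z$ and then Minkowski's inequality:
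\[
\|\langle g,g'\rangle\|_\nu^2=\Big\|\sum_S\chi_S(z)g_Sg'_S\Big\|_\nu^2\lesssim\sum_S\|g_S\|_\nu^2\|g'_S\|_\nu^2\lesssim\sum_{S\in\cI}P_{|S|}^{-2}\lesssim n^{-p}.
\]
Since $A,A'\succeq\sigma^2I$,
\[
\eta^\top\Gamma\eta=2\langle a,a'\rangle,\qquad
|\Gamma\eta|\le\frac{|\Phi a'|+|\Phi'a|}{\sigma},\qquad
\|\Gamma\|_F\le\frac{2\|\Phi\Phi'^\top\|_F}{\sigma^2}.
\]
Each of these has $L^\nu$ norm $\lesssim Bn^{-p/2}\le\rho n^{-1/2}$. As $\nu$ is arbitrary, $\Prb_0(\cG^c)$ decays faster than any power of $n$.

\emph{Step 3: $\cG$ is likely under every $\Prb_\lambda$.} The function $\beta(\lambda):=1-\E_0[L(\lambda)\ind_{\cG}]$ is analytic and bounded by $4$ on the disc, and equals $\Prb_\lambda(\cG^c)$ on $[0,1]$. Fix an integer $D$, and let $\beta_D$ be its Taylor polynomial of degree $D$ at $0$. By Cauchy's estimates,
\begin{equation}\label{eq:cauchy}
|\beta(\lambda)-\beta_D(\lambda)|\lesssim(\rho\lambda)^{D+1}\qquad(0\le\lambda\le1).
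\end{equation}
Let $\lambda_0:=1/(2|\cI|)$. For $\lambda\le\lambda_0$, the likelihood ratio of $(J,J')$ has second moment $(1-\lambda^2)^{-|\cI|}\le2$ under $\Prb_0$. By Cauchy--Schwarz, $\beta(\lambda)\le(2\Prb_0(\cG^c))^{1/2}$ for such $\lambda$. Step 2 and Eq.~\ref{eq:cauchy} now give $|\beta_D|\lesssim(\rho\lambda_0)^{D+1}$ on $[0,\lambda_0]$. By Lagrange interpolation, passing from $[0,\lambda_0]$ to $[0,1]$ increases the maximum of a polynomial of degree $D$ by a factor $\lesssim\lambda_0^{-D}$. Using Eq.~\ref{eq:cauchy} again, $\beta\lesssim\rho^{D+1}$ on $[0,1]$.

\emph{Step 4: positivity.} On $[0,1]$, $R$ differs by at most $\beta$ from $\E_0[KL(\lambda)\ind_{\cG}]$. The latter is analytic on the disc and bounded there by $3\E_0|K|\le3P_j^{-1/2}$, since returned points are independent and uniform under $\Prb_0$. Apply Cauchy's estimates to it, and take $D$ large in Step 3. We obtain a polynomial of degree at most $Q$ whose distance from $R$ on $[0,1]$ is $\lesssim P_j^{-1/2}\rho^{Q+1}$.

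Take the divided difference of $R$ at the nodes $0,\frac1{Q+1},\dots,1$. It annihilates this polynomial, so it is $\lesssim P_j^{-1/2}\rho^{Q+1}$. For $q>Q$, the divided difference of $\lambda^q$ is the sum of all monomials of degree $q-Q-1$ in the nodes, which is at least $1$. By Eq.~\ref{eq:R}, the divided difference of $R$ is at least $\pi^2P_j^{-1}\sum_{q>Q}w_{q,j}$. This proves Eq.~\ref{eq:tail}.
\end{proof}

\subsection{The Uniform Source}

For $i\in[n]$, let $d_i(x):=\frac12\sqrt{n/p}\,(v(x)-v(x^i))$. For fixed $x$, these are standard Gaussians with pairwise correlation $\gamma:=\frac{p-1}{n-1}$. Their covariance matrix has eigenvalues $p$ (once) and $1-\gamma$, and
\begin{equation}\label{eq:sum}
\sum_{i=1}^nd_i(x)=\sqrt{np}\;v(x).
\end{equation}
If $p'>p$, we append the independent coordinate $d_0(x):=v_{p'}(x)$ to the vector $d(x)$. Then $x\in\sM$ exactly when all coordinates of $d(x)$ are positive.

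\begin{lemma}\label{lem:uniform}
Let $p\ge15$. Then $\omega\ge e^{-n/6}$ for large $n$. For fixed $j,Q\ge0$, the uniform source satisfies
\[
\sum_{q>Q}w_{q,j}\lesssim n^{j/2-(p/2-2)(Q+1)} .
\]
\end{lemma}

\begin{proof}
For $i\in[n]$, write $d_i(\ones)=\sqrt\gamma Z+\sqrt{1-\gamma}Z_i$ in law, with independent standard Gaussians. All of them are positive if $\sqrt\gamma Z>3/2$ and every $Z_i>-3/2$. The constraint costs a factor of $1/2$. Since $\Prb(Z_i>-3/2)>e^{-0.07}$,
\[
-\tfrac1n\log\omega\le\tfrac{9}{8(p-1)}+0.07+o(1)<\tfrac16 .
\]

For $z\in\sX$, let $\bar z$ be the mean of its coordinates, and let $s:=|\bar z|+C_0/\sqrt n$ for a large constant $C_0$. Take any $n'\ge n-2$ of the coordinates, and let $A_l$ be the average of $\chi_S(z)$ over their subsets of size $l$. We claim that $|A_l|\le s^l$ for $l\le\max(j,p')$. This is clear for $l\le1$. The recurrence $(n'-l)A_{l+1}=n'A_1A_l-lA_{l-1}$ gives inductively $|A_{l+1}|\le s^{l-1}(|\bar z|s+C_1/n)$, with $C_1$ independent of $C_0$ for large $n$. This is at most $s^{l+1}$ when $C_0^2\ge C_1$.

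For $i,i'\in[n]$,
\[
\E\,d_i(\ones)d_{i'}(z)=\binom{n-1}{p-1}^{-1}\sum_{|S|=p,\ S\ni i,i'}\chi_S(z).
\]
This symmetric matrix has diagonal entries of size at most $s^{p-1}$ and other entries of size at most $\gamma s^{p-2}$. Also, $|\E\,d_0(\ones)d_0(z)|\le s^{p'}$. We bound the operator norm by the row sums, and recall that the covariance of $d$ has least eigenvalue $1-o(1)$. The largest canonical correlation $r$ between $d(\ones)$ and $d(z)$ therefore satisfies $r\le(p+1)s^{p-2}$. In particular, as $p\ge15$,
\[
\min(1,2r)\le(2r)^{2/(p-2)}\le(2p+2)^{2/(p-2)}s^2\le2s^2 .
\]
Let $\lambda:=\max(r,1/n)$, so that $r/\lambda\le\min(1,nr)$. By (F3) and (F2),
\[
\sum_{q>Q}|\E f_q(J)f_q(z\cdot J)|\le(nr)^{Q+1}\sum_q\lambda^q\|f_q\|_2^2
\le(nr)^{Q+1}\omega^{-2\lambda/(1+\lambda)}\lesssim(ns^{p-2})^{Q+1}e^{ns^2/3}.
\]
For uniform $z$, orthogonality of characters gives $w_{q,j}=P_j\,\E[K_j(z)f_q(J)f_q(z\cdot J)]$. Since $|K_j(z)|\le s^j$,
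\[
\sum_{q>Q}w_{q,j}\lesssim n^{j+Q+1}\,\E\big[s^{j+(p-2)(Q+1)}e^{ns^2/3}\big].
\]
Finally, $\Prb(\sqrt n|\bar z|>t)\le2e^{-t^2/2}$ implies $\E[s^Me^{ns^2/3}]\lesssim n^{-M/2}$ for every fixed $M$.
\end{proof}

\subsection{Combining the Bounds}

\begin{proof}[Proof of Thm.~\ref{thm:value}]
Eq.~\ref{eq:tail} holds for both kinds of source. For an optimizer, Lem.~\ref{lem:tail} applies because $k\ge p$. For the uniform source, Lem.~\ref{lem:uniform} suffices because $\Delta\le p-k/2-2\le p/2-2$.

We claim that $n^qw_{q,k}\lesssim n^{4-\Delta}$ for every fixed $q\ge2$. For the uniform source, Lem.~\ref{lem:uniform} bounds the exponent by $k/2-q(p/2-3)\le k/2-p+6\le4-\Delta$. For an optimizer and $q\le k/4$, Lem.~\ref{lem:low} bounds it by
\[
2q+\frac kq-\frac k2-\Delta=4-\Delta+(q-2)\Big(2-\frac k{2q}\Big)\le4-\Delta .
\]
Since $B\ge1$, we have $k\ge p>8$, so $q>k/4$ implies $q\ge3$. For such $q$, Eq.~\ref{eq:tail} bounds the exponent by
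\[
q+\frac k2+\Big(\frac12-\Delta\Big)q<\Big(\frac72-\Delta\Big)q\le\frac{21}2-3\Delta<4-\Delta .
\]
This proves the claim.

Choose a fixed $Q$ so large that the last term of Eq.~\ref{eq:sup} is $\lesssim n^{-\Delta}$ for all $j\le2k$. By the claim and Eqs.~\ref{eq:linear}, \ref{eq:sup} and \ref{eq:tail},
\[
\E\max_x|\mu_k-b_kv_k|^2\lesssim n^{4-\Delta},\qquad
\E(\mu_0-1)^2\lesssim n^{1/2-\Delta},\qquad
\E\max_x|\mu_j|^2\lesssim n^{j/2}\quad(j\le2k).
\]
By Eq.~\ref{eq:gain} and (F1), $\max_x|b_kv_k|=O_\Prb(n)$. Hence $\max_x|\mu_k/\mu_0-b_kv_k|=O_\Prb(n^{2-\Delta/2})$.

It remains to bound the sampling error. Given $J$, the value $\hat v_k(x)$ is an average of $m$ independent terms, each bounded by $n^k$, with mean $\mu_k(x)/\mu_0$. Grouping pairs of $k$-sets by their symmetric difference, the second moment of a term is
\[
\sum_{i=0}^k\binom{2i}{i}\binom{n-2i}{k-i}\frac{\mu_{2i}(x)}{\mu_0}=O_\Prb(n^k),
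\]
uniformly in $x$. Bernstein's inequality and a union bound over $\sX$ give
\[
\max_x|\hat v_k-\mu_k/\mu_0|=O_\Prb\big((n^{k+1}/m)^{1/2}+n^{k+1}/m\big)=O_\Prb(n^{2-\Delta/2}).\qedhere
\]
\end{proof}

\section{Proofs of Thm.~\ref{thm:set} and Prop.~\ref{prop:sources}}\label{app:set}

\begin{proof}[Proof of Thm.~\ref{thm:set}]
Thm.~\ref{thm:value} with $\Delta=7$ gives
\[
\max_x|\hat v_p/b_p-v|=O_\Prb(n^{-2}),\qquad \max_x|\hat v_{p'}/b_{p'}-v_{p'}|=O_\Prb(n^{-3/2}).
\]
The first bound proves (1).

For (2), let $\sM_s$ be the set of $x$ for which all coordinates of $d(x)$ exceed $s$, and let $\epsilon:=n^{-5/4}$. Computing $d(x)$ from the rescaled estimates changes each coordinate by $O_\Prb(n^{-3/2})$, uniformly in $x$. Thus, with probability $1-o(1)$, both $\sM$ and $\hat\sM$ lie between $\sM_\epsilon$ and $\sM_{-\epsilon}$.

The rest of the proof concerns only the landscape. Let $f$ and $\mu$ be those of the uniform source. Then $|\sM|=2^n\omega\mu_0$, and Lem.~\ref{lem:uniform} with $j=Q=0$ shows that $\mu_0\to1$ in probability. In particular, $|\sM|\ge2^{n-1}\omega\ge e^{n/2}$ with probability $1-o(1)$.

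Let $g:=\sqrt{n/p}\,\phi_p(\ones)+\ind[p'>p]\,\phi_{p'}(\ones)$, so that $|g|^2\le n$. Adding $g$ to $J$ raises every coordinate of $d(\ones)$ by one. A change of variables gives
\[
\Prb(\ones\in\sM_s)=\omega\,\E[fe^Z],\qquad Z:=-s\langle J,g\rangle-s^2|g|^2/2 .
\]
For $|s|=\epsilon$, the Gaussian $Z$ has standard deviation at most $n^{-3/4}$. By H\"older's inequality,
\[
|\E[fe^Z]-1|\le\|f\|_{n/(n-1)}\,\|Z\|_{2n}\,\|e^{|Z|}\|_{2n}\lesssim\omega^{-1/n}\sqrt n\,n^{-3/4}\lesssim n^{-1/4}.
\]
Hence $\E|\sM_{-\epsilon}\setminus\sM_\epsilon|\lesssim n^{-1/4}2^n\omega$, and Markov's inequality proves (2).
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:sources}]
We start with (1). The covariance matrix of $(d_1(\ones),\dots,d_n(\ones))$ has determinant bounded away from zero, so the density of this vector is at most $1$ for large $n$. Suppose that $\ones$ is an approximate local maximum and that $v(\ones)\le\frac1{24}\sqrt{n/p}$. By Eq.~\ref{eq:sum}, the vector then lies in the simplex $\{d_i\ge-n^{-1/2},\ \sum_id_i\le n/24\}$, whose volume is at most $(n/12)^n/n!\le4^{-n}$.

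Now weight the law of $J$ by $f\le2^{n+2}$. The event above still has probability $o(1)$. By Eq.~\ref{eq:palm}, $\ones$ is an approximate local maximum with weighted probability $1-o(1)$. Therefore, $v(\ones)>\frac1{24}\sqrt{n/p}$ with weighted probability $1-o(1)$. By Eq.~\ref{eq:gain} and Cauchy--Schwarz, the exceptional event contributes $o(\sqrt n)$ to $b_p$. This proves (1).

For (2), the same argument bounds $b_p$. If $p'>p$, then $b_{p'}$ is the mean of a standard Gaussian conditioned to be positive. The cost $n^2$ is within the budget when $p-p'/2\ge9$.

For (3), take $\sigma=n^{-6/5}$ and start from a uniform point. In each round, evaluate $v$ at the current point and at its neighbors. Move to the apparently best neighbor if the apparent improvement exceeds $1/(2n)$, and stop otherwise. Stop in any case after $\lceil17n^{3/2}\rceil$ rounds. If $p'>p$, evaluate $v_{p'}$ once at the end point, and give up if the answer is negative.

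With probability $1-o(1)$, all noise terms are smaller than $1/(8n)$ in absolute value and $\max_x|v|\le2\sqrt n$. Then each move gains at least $1/(4n)$, there are at most $16n^{3/2}$ moves, and the end point is an approximate local maximum. If $p'>p$, the end point is independent of $v_{p'}$, so the run returns with probability $1/2$ and $b_{p'}$ tends to a positive constant. Part (1) bounds $b_p$. Finally, $T\lesssim n^{5/2}$, so $B\le n^5$, which is within the budget when $p-p'/2\ge12$.
\end{proof}

\section{Proof of Thm.~\ref{thm:limits}}

\begin{proof}
We start with (1). Let $p=2\ell$. We describe the optimizer before its random automorphism is applied. Let $I$ be the first $\lfloor n/2\rfloor$ coordinates, and let $\mathcal C$ be the subcube on which all other coordinates equal $1$. Put $D_i:=\binom{n-|I|}{p-i}$ and $N_i:=\binom{|I|}{i}$. For $U\subseteq I$ with $|U|=i\le p$, let $G_U:=D_i^{-1/2}\sum_{S\cap I=U}J_S$. These are independent standard Gaussians, and on $\mathcal C$,
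\[
v=\sum_U(D_{|U|}/P_p)^{1/2}G_U\chi_U .
\]
Define $Z_i:=N_i^{-1/2}\sum_{|U|=i}(G_U^2-1)$ and $\theta:=N_\ell D_\ell/P_p\asymp1$.

The optimizer uses $\sigma=1$ and queries $T=N_\ell\le n^{p/2}$ independent uniform points of $\mathcal C$. It computes
\[
\Xi:=\sqrt T\Big(\frac1{T(T-1)}\sum_{s\ne t}y_sy_t\sum_{U\subseteq I,\,|U|=\ell}\chi_U(u_su_t)-\theta\Big).
\]
Then $\E[\Xi\mid J]=\theta Z_\ell$. Given $J$, the average is a U-statistic, whose variance is at most $4\zeta_1/T+2\zeta_2/(T(T-1))$. Here, $\zeta_2$ is the second moment of its kernel, and $\zeta_1$ is the second moment of the conditional mean of the kernel given one query and its answer. That conditional mean is $y_1$ times the degree-$\ell$ part of $v|_{\mathcal C}$ at $u_1$. Given the query points, this part and the answers are centered Gaussians of variance at most $2$. Hence $\E\zeta_1\lesssim1$ and $\E\zeta_2\lesssim T$, and so $\E\,\Xi^2\lesssim1$.

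Let $\Xi_M$ be $\Xi$ clipped to $[-M,M]$. For a large constant $M$,
\[
\E[Z_\ell\Xi_M]\ge2\theta-\|Z_\ell\|_4\|\Xi-\Xi_M\|_{4/3}\ge2\theta-O(M^{-1/2})\ge\theta .
\]
With probability $\frac12+\frac{\Xi_M}{4M}$, the optimizer returns a fresh uniform point $X$ of $\mathcal C$, and otherwise it gives up. The resulting $f$ is even in $J$, so $b_p=0$. After the random automorphism, the candidate point is uniform on $\sX$ given $J$. It is returned with probability in $[1/4,3/4]$, so $\mu\le3$.

Let $O$ be the orbit of pairs $\{S,S'\}$ with $|S\cap S'|=\ell$. It has $|\partial\alpha|=p$ and $|O|\asymp n^{3\ell}$. Since $Y_O$ is permutation invariant, the automorphism may be omitted when using Eq.~\ref{eq:palm}. Averaging $Y_O(X\cdot J)$ over $X\in\mathcal C$ retains the pairs with $S\cap I=S'\cap I=U$, for some $U$ of size $i\le\ell$. For each such $U$, there are $\asymp n^{3\ell-i}$ pairs, and each satisfies $\E[J_SJ_{S'}\mid G]=(G_U^2-1)/D_i$. Consequently,
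\[
\E[Y_O(X\cdot J)\mid G]=\sum_{i=0}^\ell\kappa_iZ_i,\qquad\kappa_i\asymp n^{(i-\ell)/2}.
\]
The statistic $\Xi$ depends on $J$ only through $G$. Therefore, $\E[fY_O]\ge(\kappa_\ell\theta-o(1))/(4M\pi)$, and $w_{2,p}$ is bounded away from zero.

The mean square of $\mu_p$ over $\sX$ is at most $9$, and its expectation is at least $w_{2,p}$. It thus exceeds a positive constant with probability bounded away from zero. Since $\mu_0\le3$, the same holds for $\mu_p/\mu_0$. The expected mean square of $\hat v_p-\mu_p/\mu_0$ is at most $P_p/m\le1/n$. This proves (1).

For (2), the degree-$p$ Fourier coefficients of $\tilde v$ give an estimate of $J$ with mean squared error at most $1/2$ per coordinate. By the Gaussian rate-distortion bound \citep{cover}, this requires at least $P_p/2$ bits of mutual information. The samples contain at most $mn$ bits.
\end{proof}

\end{document}
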